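# A Sharp Exponential Probability Inequality for the Median Absolute Deviation and Its Modifications

Claude

*Autonomous unpublished manuscript*

## Abstract

Serfling and Mazumder (2009) proved a Hoeffding-type tail bound, with leading constant 6, for versions of the sample median absolute deviation (MAD) given by single order statistics. For the same statistics we prove the bound $e^{-nI_n(\varepsilon)}$, where $I_n(\varepsilon)$ is an infimum of relative entropies on four cells. It holds for every distribution, sample size $n$ and deviation $\varepsilon$, and it is optimal in two senses. The exponent is asymptotically exact for every fixed distribution and $\varepsilon$, provided that the centering order statistic is not extreme. The bound itself is attained in the limit, at every probability level, along suitable sequences of distributions. For nearly central ranks, we find the limiting exponent explicitly when the distribution function is strictly increasing, and we recover the exponent of the normal limit for small $\varepsilon$ under the usual differentiability conditions. For the averaged MAD and its modifications in even samples of size at least 4, we obtain a similar bound with constant $3/2$.

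*AMS 2020 Subject Classification:* Primary 62G30, 60E15. Secondary 60F10.

*Key words and phrases:* Median absolute deviation; Exponential probability inequality; Relative entropy; Large deviations; Optimal constant.

## 1 Introduction

The median absolute deviation about the median (MAD) is a standard robust measure of scale, and tail bounds are a basic tool in its large sample theory. The available bound handles the error in the center and the error in the spread separately. This loses a factor in the exponent, about ten for small deviations in normal samples. We handle the two errors together and obtain an inequality whose exponent and constant are both optimal.

We first fix notation. Let $X$ have distribution function $F$, and put $F^{-1}(u)=\inf\{x:F(x)\ge u\}$ and $\nu=F^{-1}(1/2)$. If $G$ is the distribution function of $|X-\nu|$, the population MAD is $\zeta=G^{-1}(1/2)$. Let $X_1,\dots,X_n$ be a random sample from $F$, with order statistics $X_{i:n}$ and usual sample median $\mathrm{Med}_n$. Writing $W^*_{i:n}$ for the order statistics of the $|X_i-\mathrm{Med}_n|$, set

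$$\mathrm{MAD}_n^{(k)}=\tfrac12\left(W^*_{\lfloor (n+k)/2\rfloor:n}+W^*_{\lfloor (n+k+1)/2\rfloor:n}\right),\qquad 1\le k\le n-1 .$$

The ordinary sample MAD has $k=1$. Tyler (1994) and Gather and Hilker (1997) used larger $k$ to raise the breakdown points of projection-based estimators.

As in Serfling and Mazumder (2009), we work mainly with single order statistics. For integers $1\le \ell,m\le n$, which may depend on $n$, let

$$r=\lfloor (n+\ell)/2\rfloor,\qquad s=\lfloor (n+m)/2\rfloor,\qquad \widehat\nu_n=X_{r:n},\qquad \widehat\zeta_n=W_{s:n}, \tag{1}$$

where $W_{s:n}$ is the $s$th smallest of the $|X_i-\widehat\nu_n|$. For odd $n$ and $k$, the choice $\ell=1$, $m=k$ gives $\mathrm{MAD}_n^{(k)}$.

Strong consistency and asymptotic normality of the MAD were studied by Hall and Welsh (1985) and Falk (1997). Assuming that the population median and MAD are unique, Serfling and Mazumder (2009, Theorem 1) proved

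$$P(|\widehat\zeta_n-\zeta|>\varepsilon)\le 6e^{-2n\Delta^2}. \tag{2}$$

Here, with $\Gamma(t)=F(\nu+t)-F(\nu-t)$ and $x_+=\max(x,0)$,

$$\Delta=\min\left\{\left(F(\nu+\tfrac\varepsilon2)-\tfrac{r-1}n\right)_+,\ \tfrac rn-F(\nu-\tfrac\varepsilon2),\ \left(\Gamma(\zeta+\tfrac\varepsilon2)-\tfrac sn\right)_+,\ \tfrac sn-\Gamma(\zeta-\tfrac\varepsilon2)\right\}.$$

Liu, Liu and Hu (2018) gave a bootstrap analogue. Nagatsuka et al. (2013) derived the exact distribution of the MAD for continuous variables.

We know of no finite sample bound for the MAD with the correct exponent. General large and moderate deviation theorems for statistical functionals (Groeneboom, Oosterhoff and Ruymgaart, 1979; Gao and Zhao, 2011) indicate what that exponent should be, but they are asymptotic and require continuity or differentiability. Csiszár (1984) showed that the relative entropy bound holds for each $n$ when the empirical measure is required to lie in a suitably convex set. A deviation of the MAD, however, corresponds to a union of convex sets, one for each position of the median. Our main finding is that, once the ranks are shifted by at most two, this union costs nothing.

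For the exponent $I_n(\varepsilon)$ defined in (4) below, we prove that

$$P(|\widehat\zeta_n-\zeta|>\varepsilon)\le e^{-nI_n(\varepsilon)} \tag{3}$$

without conditions on $F$. Section 2 proves (3) and compares it with (2). Section 3 evaluates the exponent, and Section 4 proves the two optimality statements. Section 5 treats $\mathrm{MAD}_n^{(k)}$ for both parities of $n$.

## 2 Exponential Probability Inequality for $\widehat\zeta_n$

For probability vectors $q$ and $p$, let $D(q\|p)=\sum_i q_i\log(q_i/p_i)$, and let $H(v,u)=D((v,1-v)\|(u,1-u))$. We use the conventions $0\cdot\infty=0$ and $\inf\emptyset=\infty$.

Fix $\varepsilon>0$ and put $t_\pm=\zeta\pm\varepsilon$. The signs $+$ and $-$ refer to the upper and lower tails. If $\varepsilon\ge\zeta$, the lower tail is empty and the sign $-$ is omitted throughout. For $0<u<1$ and $x$ with $F(x-)\le u\le F(x)$, define the probability vectors

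$$p^\pm(x,u)=(p_1,\ u-p_1,\ 1-u-p_4,\ p_4),$$

where

$$\begin{aligned}p_1&=P(X<x-t_+),& p_4&=P(X>x+t_+)&&\text{for the sign }+,\\ p_1&=P(X\le x-t_-),& p_4&=P(X\ge x+t_-)&&\text{for the sign }-.\end{aligned}$$

These are the masses of the four cells cut out by $x-t_\pm$, $x$ and $x+t_\pm$, with any atom at $x$ divided according to $u$. Write $p^\pm(u)=p^\pm(F^{-1}(u),u)$.

Let $\mathcal Q_n^\pm$ be the following sets of probability vectors on four cells:

$$\begin{aligned}\mathcal Q_n^+&=\{q:\ (r-1)/n\le q_1+q_2\le r/n,\ \ q_2+q_3\le s/n\},\\ \mathcal Q_n^-&=\{q:\ (r-1)/n\le q_1+q_2\le r/n,\ \ q_2+q_3\ge (s-2)/n\}.\end{aligned}$$

To discard positions of the median at which a deviation is impossible, put

$$\begin{aligned}\mathcal U_n^+&=\{u:\ (r-1)\mathbf 1(p_1^+(u)>0)+(n-r)\mathbf 1(p_4^+(u)>0)>n-s\},\\ \mathcal U_n^-&=\{u:\ (r-1)\mathbf 1(p_2^-(u)>0)+(n-r)\mathbf 1(p_3^-(u)>0)>s-2\}.\end{aligned}$$

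Both sets equal $(0,1)$ if $n\ge3$ and $F$ is strictly increasing on $\mathbb R$. Finally, define

$$D_n^\pm(p)=\min_{q\in\mathcal Q_n^\pm}D(q\|p),\qquad I_n(\varepsilon)=\min_\pm\ \inf_{u\in\mathcal U_n^\pm}D_n^\pm(p^\pm(u)). \tag{4}$$

**Theorem 1** *Let $F$ be any distribution function, and define $\widehat\zeta_n$ by (1). For all $n\ge1$, $1\le\ell,m\le n$ and $\varepsilon>0$,*

$$P(|\widehat\zeta_n-\zeta|>\varepsilon)\le e^{-nI_n(\varepsilon)} .$$

The proof uses two lemmas. For a single binomial, the first is the inequality of Alfers and Dinges (1984) and Zubkov and Serov (2013); see Harremoës (2016) for related results. We need it as a tool for two binomials, and we include a proof based on the steepest descent path of saddlepoint theory (Daniels, 1954; Lugannani and Rice, 1980). Below, $Z_1$ and $Z_2$ are independent standard normal variables with distribution function $\Phi$.

**Lemma 2** *Let $S$ be the sum of two independent, possibly degenerate, binomial variables. Let $j>ES$ be an integer with $P(S>j)>0$, and put $J=\max_{z>0}\{j\log z-\log Ez^S\}$. Then $P(S>j)\le 1-\Phi(\sqrt{2J})$.*

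The second lemma averages over the position of the median. It uses the chain rule form of relative entropy,

$$L(v,\alpha,\beta;u,a,b)=H(v,u)+vH(\alpha,a)+(1-v)H(\beta,b).$$

Reduction to binomials through the chain rule is a familiar device for multinomial tails; see Agrawal (2020).

**Lemma 3** *Let $V\sim\mathrm{Beta}(r,N-r+1)$, with integers $1\le r\le N$. For each sign, let $j_\pm$ be an integer, and suppose that, given $V=u$, the variable $S^\pm$ is distributed as the sum of independent $\mathrm{Bin}(r-1,a^\pm(u))$ and $\mathrm{Bin}(N-r,b^\pm(u))$ variables. Suppose that, for each sign and each $u$ with $P(S^\pm>j_\pm\mid V=u)>0$, we have $NL(v,\alpha,\beta;u,a^\pm(u),b^\pm(u))\ge Y$ whenever*

$$(r-1)/N\le v\le r/N,\qquad \alpha,\beta\in[0,1],\qquad v\alpha+(1-v)\beta\ge j_\pm/N. \tag{5}$$

*Then $P(S^+>j_+\text{ or }S^->j_-)\le e^{-Y}$. The same holds if one sign is omitted.*

**Corollary 4** Comparison with (2). *For every $F$ and $\varepsilon$, we have $e^{-nI_n(\varepsilon)}<6e^{-2n\Delta^2}$ whenever $n\ge200$ or $\Delta\le0.22$.*

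**Proof of Corollary 4.** Put $d=(\Delta-2/n)_+$. We claim that if $p=p^\pm(u)$ and $q\in\mathcal Q_n^\pm$, then $p$ and $q$ differ by at least $d$ on $\{1,2\}$ or on $\{2,3\}$. We may assume $d>0$. Let $x=F^{-1}(u)$.

- If $x>\nu+\varepsilon/2$, then $p_1+p_2=u\ge F(\nu+\varepsilon/2)$.
- If $x<\nu-\varepsilon/2$, then $p_1+p_2\le F(\nu-\varepsilon/2)$.
- Otherwise $p_2+p_3\ge\Gamma(\zeta+\varepsilon/2)$ for the sign $+$, and $p_2+p_3\le\Gamma(\zeta-\varepsilon/2)$ for the sign $-$.

In each case the claim follows from the definitions of $\Delta$ and $\mathcal Q_n^\pm$.

Merging cells does not increase $D$, and $H(v,u)\ge2(v-u)^2+\frac49(v-u)^4$ (Krafft, 1969). Hence $I_n(\varepsilon)\ge2d^2+\frac49d^4$. This gives $2n\Delta^2-nI_n(\varepsilon)\le8\Delta$, which is less than $\log6$ when $\Delta\le0.22$. It also gives

$$2n\Delta^2-nI_n(\varepsilon)\le \frac8n+8d-\frac49nd^4\le\frac8n+6\left(\frac9{2n}\right)^{1/3},$$

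which is less than $\log 6$ when $n\ge200$. □

**Proof of Theorem 1.** We condition on the median, as Falk (1997) does. Write $X_i=F^{-1}(U_i)$ with independent uniform $U_i$, and let $V=U_{r:n}$. Given $V=u$, we have $\widehat\nu_n=F^{-1}(u)$. The other $U_i$ then form independent uniform samples of size $r-1$ on $(0,u)$ and of size $n-r$ on $(u,1)$.

Among these $n-1$ observations, let $S^+$ count those with $|X_i-\widehat\nu_n|>t_+$, and let $S^-$ count those with $|X_i-\widehat\nu_n|<t_-$. Their conditional laws are as in Lemma 3, with $N=n$ and

$$a^+=\frac{p_1^+(u)}u,\quad b^+=\frac{p_4^+(u)}{1-u},\qquad a^-=\frac{p_2^-(u)}u,\quad b^-=\frac{p_3^-(u)}{1-u}. \tag{6}$$

The remaining observation has deviation zero. Therefore, with $j_+=n-s$ and $j_-=s-2$,

$$\{\widehat\zeta_n>t_+\}=\{S^+>j_+\},\qquad\{\widehat\zeta_n<t_-\}=\{S^->j_-\}.$$

Moreover, $P(S^\pm>j_\pm\mid V=u)>0$ exactly when $u\in\mathcal U_n^\pm$.

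Write $q=(v\alpha,\,v(1-\alpha),\,(1-v)(1-\beta),\,(1-v)\beta)$ for the sign $+$. For the sign $-$, exchange the first two entries and the last two entries. Then $q\in\mathcal Q_n^\pm$ is equivalent to (5), and

$$D(q\|p^\pm(u))=L(v,\alpha,\beta;u,a^\pm(u),b^\pm(u)). \tag{7}$$

Thus Lemma 3 applies with $Y=nI_n(\varepsilon)$. □

**Proof of Lemma 3.** It suffices to treat $0<Y<\infty$. Let $v=v(u)$ be the point of $[(r-1)/N,r/N]$ nearest to $u$. Put $K(u)=NH(v,u)$ and $\Psi(y)=P(Z_1^2/2\ge y)$.

For $y>0$, the set $\{K\ge y\}$ has the form $(0,u_-]\cup[u_+,1)$, where $K(u_\pm)=y$. The first interval is absent if $r=1$, and the second is absent if $r=N$. Now

$$P(V\le u_-)=P(\mathrm{Bin}(N,u_-)>r-1),\qquad P(V\ge u_+)=P(\mathrm{Bin}(N,1-u_+)>N-r).$$

Lemma 2 applies to each with $J=y$. Hence

$$P(K(V)\ge y)\le\Psi(y). \tag{8}$$

Next fix $u$ with $K(u)<Y$, and fix a sign, dropped from the notation, for which $P(S>j\mid V=u)>0$. Put $k_1=r-1$ and $k_2=N-r$. If $j\le k_1a+k_2b$, set $a'=a$ and $b'=b$. Otherwise set

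$$a'=\frac{az}{1-a+az},\qquad b'=\frac{bz}{1-b+bz},$$

with $z>1$ chosen so that $k_1a'+k_2b'=j$. Let $J=k_1H(a',a)+k_2H(b',b)$. This is zero in the first case, and it is the exponent of Lemma 2 in the second.

Write $Nv=k_1+\xi$ with $0\le\xi\le1$, and choose $\alpha,\beta\in[0,1]$ with

$$Nv\alpha=k_1a'+\xi a,\qquad N(1-v)\beta=k_2b'+(1-\xi)b .$$

Then (5) holds. By convexity of $H$ in its first argument,

$$Y\le NL(v,\alpha,\beta;u,a,b)\le K(u)+J.$$

So $J\ge Y-K(u)>0$, and Lemma 2 gives $P(S>j\mid V=u)\le\frac12\Psi(Y-K(u))$. Adding over the signs,

$$P(S^+>j_+\text{ or }S^->j_-\mid V=u)\le\Psi(Y-K(u)).$$

This also holds when $K(u)\ge Y$, since the right side is then 1. The right side is a nondecreasing function of $K(u)$. By (8), the unconditional probability is therefore at most

$$E\,\Psi(Y-Z_2^2/2)=P(Z_1^2+Z_2^2\ge2Y)=e^{-Y}.\qquad\square$$

**Proof of Lemma 2.** Write $S$ as a sum of independent Bernoulli variables. Deleting the constant ones and subtracting their sum from $j$ changes neither side of the inequality. So we may assume that $Ez^S=\prod_{i=1}^N(z+c_i)/(1+c_i)$, with all $c_i>0$ and $0<j<N$. On $\mathbb C\setminus(-\infty,0]$, using principal logarithms, put

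$$h(z)=j\log z-\sum_i\log\frac{z+c_i}{1+c_i},\qquad \mu(z)=zh'(z)=j-\sum_i\frac z{z+c_i}.$$

On $(0,\infty)$, $\mu$ decreases from $j$ to $j-N$, and $\mu(1)=j-ES>0$. Thus $\mu$ has a single positive zero $z_0$, and $z_0>1$. We have $h'>0$ on $(0,z_0)$, $h(1)=0$ and $h(z_0)=J>0$. On the open upper half-plane $\mathbb H$, we have $\operatorname{Im}\mu<0$.

(i) *The path.* For $0<\varphi<\pi$, the function $\operatorname{Im}h(\rho e^{i\varphi})$ has derivative $\operatorname{Im}\mu/\rho<0$ in $\rho$. It decreases from $j\varphi$ to $(j-N)\varphi$, so it has a single zero $\rho(\varphi)$, which is smooth in $\varphi$. Put $\gamma(\varphi)=\rho(\varphi)e^{i\varphi}$ and $y(\varphi)=h(\gamma(\varphi))$.

As $\varphi\downarrow0$, we have $\varphi^{-1}\operatorname{Im}h(\rho e^{i\varphi})\to\mu(\rho)$. Hence $\gamma\to z_0$ and $y\to J$. As $\varphi\uparrow\pi$, $\operatorname{Im}h(\rho e^{i\varphi})$ tends to $j\pi$ for $\rho<\min c_i$ and to $(j-N)\pi$ for $\rho>\max c_i$. Hence all limit points of $\rho(\varphi)$ at this end lie in $[\min c_i,\max c_i]$.

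Differentiation gives $y'/\mu(\gamma)=\rho'/\rho+i$. Taking imaginary parts shows that $y'>0$. In particular, every real value of $h$ on $\mathbb H$ exceeds $J$.

(ii) *The tail as an integral.* Since $e^{-h(z)}=Ez^{S-j}$, expansion in powers of $1/z$ gives

$$P(S>j)=\frac1{2\pi i}\oint Ez^{S-j}\,\frac{dz}{z(z-1)}$$

for any contour winding once around both 0 and 1. Take $\gamma([\delta,\pi-\delta])$, its complex conjugate, and the two short circular arcs about 0 that join their ends. By (i), this contour is admissible for small $\delta$, and the arcs contribute $O(\delta)$.

Let $\psi(z)=\arg(1-1/z)\in(0,\pi)$ on $\mathbb H$. We have $dz/(z(z-1))=d\log(1-1/z)$, and $\psi(\gamma)\to0$ at both ends of the path. Conjugate symmetry and integration by parts give

$$P(S>j)=\lim_{\delta\downarrow0}\frac1\pi\int_\delta^{\pi-\delta}e^{-y}\,d\psi(\gamma)=\frac1\pi\int_0^\pi e^{-y}\,\psi(\gamma)\,y'\,d\varphi. \tag{9}$$

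(iii) *Comparison.* By (i), the function $\omega=\sqrt J+i\sqrt{h-J}$, with the principal root, maps $\mathbb H$ analytically into $\mathbb H$. Let $z\in\mathbb H$ tend to $x\in(0,1)$. Since $h'(x)>0$, $h(z)$ approaches $h(x)<0$ from the upper half-plane. Thus $\omega(z)\to\sqrt J-\sqrt{J-h(x)}<0$, and $\arg\omega(z)\to\pi$. At real points outside $[0,1]$, $\psi$ tends to 0.

The bounded harmonic function $\psi-\arg\omega$ therefore has nonpositive upper limit at every boundary point except possibly $0$, $1$ and $\infty$. By Lindelöf's maximum principle, which allows finitely many exceptional points, it is nonpositive on $\mathbb H$. On the path, this says that $\psi(\gamma)\le\arccos\sqrt{J/y}$. So (9) yields

$$P(S>j)\le\frac1\pi\int_J^\infty e^{-y}\arccos\sqrt{J/y}\;dy=P(Z_1\ge\sqrt{2J}),$$

where the last equality follows by writing $(Z_1,Z_2)$ in polar coordinates. □

## 3 Evaluation of the Exponent

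For a probability vector $p$ with $u=p_1+p_2$, let

$$\kappa^\pm(p)=(2u-1)^2+4\left(\pm\left(\sqrt{p_2p_3}-\sqrt{p_1p_4}\right)\right)_+^2,$$

and define

$$I(\varepsilon)=-\tfrac12\log\Big(1-\min_\pm\inf_{0<u<1}\kappa^\pm(p^\pm(u))\Big).$$

**Theorem 5** (i) *Fix $F$ and $\varepsilon$, and let $\ell+m=o(n)$. Then $\liminf_n I_n(\varepsilon)\ge I(\varepsilon)$. If $F$ is strictly increasing on $\mathbb R$, then $I_n(\varepsilon)\to I(\varepsilon)$.*

(ii) *Let $F$ be differentiable at $\nu$ and $\nu\pm\zeta$, with $F'(\nu)>0$ and $g=F'(\nu-\zeta)+F'(\nu+\zeta)>0$. Put $\theta=F(\nu-\zeta)$ and*

$$\tau=2\theta(1-2\theta),\qquad\lambda=1-4\theta+\frac{F'(\nu-\zeta)-F'(\nu+\zeta)}{F'(\nu)},\qquad\sigma^2=\frac{\tau+\lambda^2/4}{g^2}.$$

*If $\varepsilon_n\to0$ and $\ell+m=o(n\varepsilon_n)$, then $I_n(\varepsilon_n)\sim\varepsilon_n^2/(2\sigma^2)$.*

Here $\sigma^2$ is the asymptotic variance of the sample MAD (Falk, 1997). For the standard normal distribution, in the regime of (ii),

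$$I_n(\varepsilon_n)\sim8\Phi'(\zeta)^2\varepsilon_n^2\approx0.81\,\varepsilon_n^2,\qquad 2\Delta^2\sim\frac{\varepsilon_n^2}{4\pi}\approx0.080\,\varepsilon_n^2 .$$

The proof rests on a computation for the limiting constraint sets $\mathcal Q^\pm=\{q:\ q_1+q_2=\frac12,\ \pm(q_2+q_3-\frac12)\le0\}$.

**Lemma 6** (i) *For every $p$, $\min_{q\in\mathcal Q^\pm}D(q\|p)=-\frac12\log(1-\kappa^\pm(p))$.*

(ii) *Suppose that $\delta_n=(\ell+m)/n\to0$ and $p^{(n)}\to p^0=(\theta,\frac12-\theta,\theta,\frac12-\theta)$, where $0<\theta<\frac12$. Then*

$$\sqrt{2D_n^\pm(p^{(n)})}=(1+o(1))\sqrt{\kappa^\pm(p^{(n)})}+O(\delta_n).$$

**Proof of Lemma 6.** (i) If $u\in\{0,1\}$, both sides are infinite. Otherwise, under the constraint $q_1+q_2=\frac12$ alone, the minimum is $-\frac12\log(4u(1-u))$. It is attained at

$$q^*=\tfrac12\left(\frac{p_1}u,\frac{p_2}u,\frac{p_3}{1-u},\frac{p_4}{1-u}\right),\qquad\text{for which}\quad q_2^*+q_3^*-\tfrac12=\frac{p_2p_3-p_1p_4}{2u(1-u)}.$$

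Thus $q^*\in\mathcal Q^\pm$ exactly when the second term of $\kappa^\pm(p)$ vanishes, and the formula holds in that case.

In the other case, convexity allows us to take $q_2+q_3=\frac12$, so that $q=\frac12(c,1-c,c,1-c)$. Then

$$D(q\|p)=c\log\frac c{2\sqrt{p_1p_3}}+(1-c)\log\frac{1-c}{2\sqrt{p_2p_4}},$$

whose minimum over $c$ is $-\log(2\sqrt{p_1p_3}+2\sqrt{p_2p_4})$. The formula now follows from the identity

$$(\sqrt{p_1p_3}+\sqrt{p_2p_4})^2+(\sqrt{p_2p_3}-\sqrt{p_1p_4})^2=u(1-u).$$

(ii) The constraint levels of $\mathcal Q_n^\pm$ and $\mathcal Q^\pm$ differ by $O(\delta_n)$, and $p^0\in\mathcal Q^\pm$ has positive entries. Hence, near $p^0$, each point of either set lies within $O(\delta_n)$ of the other set. In particular, both minima tend to 0, and by Pinsker's inequality both minimizers tend to $p^0$.

As $q,p\to p^0$, we have $\sqrt{2D(q\|p)}=(1+o(1))\|q-p\|$, where $\|x\|^2=\sum x_i^2/p_i^0$. The triangle inequality and (i) give the claim. □

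**Proof of Theorem 5.** (i) Take nearly minimizing pairs $(p,q)$ in (4), and pass to a convergent subsequence with constant sign. The limit of the vectors $q$ lies in $\mathcal Q^\pm$. Lower semicontinuity of $D$, Lemma 6(i) and continuity of $\kappa^\pm$ give the first claim.

If $F$ is strictly increasing, each $p^\pm(u)$ has positive entries, so $D(\cdot\|p^\pm(u))$ is continuous. Also $\mathcal U_n^\pm=(0,1)$ for $n\ge3$, and each point of $\mathcal Q^\pm$ is a limit of points of $\mathcal Q_n^\pm$. Hence $\limsup I_n(\varepsilon)\le I(\varepsilon)$.

(ii) We have $F(\nu)=\frac12$ and $F(\nu+\zeta)=\theta+\frac12$. Since $F'(\nu)>0$, it follows that $0<\theta<\frac12$. Fix $C$, and let $u=\frac12+z$ with $|z|\le C\varepsilon_n$. Uniformly in such $z$, $F^{-1}(u)=\nu+z/F'(\nu)+o(\varepsilon_n)$, and

$$\begin{aligned}p_1^\pm&=\theta+F'(\nu-\zeta)\big(z/F'(\nu)\mp\varepsilon_n\big)+o(\varepsilon_n),\\ p_4^\pm&=\tfrac12-\theta-F'(\nu+\zeta)\big(z/F'(\nu)\pm\varepsilon_n\big)+o(\varepsilon_n).\end{aligned}$$

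In particular, $u\in\mathcal U_n^\pm$ for large $n$. The identity

$$p_2p_3-p_1p_4=u(1-u)-\tfrac12(p_1+p_4)+(u-\tfrac12)(p_1-p_4) \tag{10}$$

gives $p_2p_3-p_1p_4=\frac12(\pm g\varepsilon_n-\lambda z)+o(\varepsilon_n)$. Also $\sqrt{p_2p_3}+\sqrt{p_1p_4}\to\sqrt\tau$. By Lemma 6(ii),

$$2D_n^\pm(p^\pm(u))=4z^2+\frac{(g\varepsilon_n\mp\lambda z)_+^2}\tau+o(\varepsilon_n^2).$$

The minimum of the main term over $z\in\mathbb R$ is $\varepsilon_n^2/\sigma^2$, and it is attained in $|z|\le C\varepsilon_n$ if $C$ is large. For $|z|>C\varepsilon_n$, Pinsker's inequality gives $2D_n^\pm\ge(4C^2-o(1))\varepsilon_n^2$. Taking $C$ large completes the proof. □

## 4 Optimality of the Exponent and of the Constant

The first result shows that (3) has the exact exponential rate for each distribution, including those with atoms or with gaps in their support.

**Theorem 7** *Fix any $F$ and $\varepsilon>0$. Let $\ell$ and $m$ depend on $n$ in any way, subject to $\limsup\ell/n<1$. Then*

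$$P(|\widehat\zeta_n-\zeta|>\varepsilon)^{1/n}-e^{-I_n(\varepsilon)}\to0,\qquad n\to\infty .$$

The second shows that $e^{-y}$, evaluated at $y=nI_n(\varepsilon)$, cannot be replaced in (3) by a continuous function that is smaller at even one $y>0$.

**Theorem 8** *Fix $\ell$, $m$ and $y>0$. There are distributions $F_n$, each with unique median and MAD, and numbers $\varepsilon_n>0$, such that for samples of size $n$ from $F_n$,*

$$nI_n(\varepsilon_n)\to y\qquad\text{and}\qquad P(|\widehat\zeta_n-\zeta|>\varepsilon_n)\to e^{-y}.$$

**Proof of Theorem 7.** Call the probability $P_n$. By Theorem 1, it suffices to show that any subsequence with $I_n(\varepsilon)\to I_*<\infty$ has a further subsequence with $\liminf n^{-1}\log P_n\ge-I_*$.

We may assume that one sign, dropped from the notation, attains the minimum in (4) throughout. By (7), there are $u_n\in\mathcal U_n$ and $(v_n,\alpha_n,\beta_n)$ satisfying (5) with

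$$L(v_n,\alpha_n,\beta_n;u_n,a(u_n),b(u_n))\to I_* .$$

Pass to a subsequence on which the six arguments converge, to $(v,\alpha,\beta;\bar u,\bar a,\bar b)$ say. Arrange also that each of the sequences $a(u_n)$ and $b(u_n)$ is either always positive or always zero. The assumption on $\ell$ gives $0<v<1$. Lower semicontinuity gives $L(v,\alpha,\beta;\bar u,\bar a,\bar b)\le I_*$.

We first choose counts that produce a deviation. Let

$$\begin{aligned}A_n&=\min\{r-1,\ \lceil nv_n\alpha_n\rceil+2\}\,\mathbf 1(a(u_n)>0),\\ B_n&=\min\{n-r,\ \lceil n(1-v_n)\beta_n\rceil+2\}\,\mathbf 1(b(u_n)>0).\end{aligned}$$

For large $n$, finiteness of $L$ forces $\alpha_n=0$ if $a(u_n)=0$, and $\beta_n=0$ if $b(u_n)=0$. Thus $A_n\ge nv_n\alpha_n-1$ and $B_n\ge n(1-v_n)\beta_n-1$. Also $A_n/(r-1)\to\alpha$ and $B_n/(n-r)\to\beta$.

If $A_n$ or $B_n$ equals the second entry of its minimum, then $A_n+B_n\ge j+1$ by (5). Otherwise

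$$A_n+B_n=(r-1)\mathbf 1(a(u_n)>0)+(n-r)\mathbf 1(b(u_n)>0)>j,$$

because $u_n\in\mathcal U_n$. So $A_n+B_n>j$ in every case.

Next, each of the four functions in (6) satisfies

$$\liminf_{u'\uparrow u}a(u')\ge a(u),\qquad\text{respectively}\qquad\liminf_{u'\uparrow u}b(u')\ge b(u). \tag{11}$$

Indeed, $F^{-1}$ is nondecreasing and left-continuous. Hence $p_1^+$ and $p_4^-$ are left-continuous, $p_4^+$ is nonincreasing, and $p_1^-$ is nondecreasing.

Fix an index $i\ge2$ of the subsequence, and put $a_i=(1-1/i)a(u_i)$ and $b_i=(1-1/i)b(u_i)$. By (11), $a\ge a_i$ and $b\ge b_i$ on some interval $(u_i-\eta,u_i)$. Binomial laws increase stochastically with the success probability, so

$$P_n\ge P(u_i-\eta<U_{r:n}<u_i)\,P(\mathrm{Bin}(r-1,a_i)=A_n)\,P(\mathrm{Bin}(n-r,b_i)=B_n).$$

Apply Stirling's formula to the beta density and to the two binomial probabilities. A factor with $a_i=0$ or $b_i=0$ equals 1. We obtain

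$$\liminf n^{-1}\log P_n\ge-L(v,\alpha,\beta;u_i,a_i,b_i).$$

Finally, $H$ is continuous in its second argument as a map into $[0,\infty]$. As $i\to\infty$, the right side therefore tends to $-L(v,\alpha,\beta;\bar u,\bar a,\bar b)\ge-I_*$. □

**Proof of Theorem 8.** Put $R=\sqrt{2y}$, $M=R+1$, $\varepsilon_n=n^{-1/4}$ and $w(x)=\sqrt{(R^2-x^2)_+}$. For large $n$, let $F_n$ be the symmetric distribution consisting of:

- the density $1/(2\sqrt n)$ on $(-M,M)$;
- the density $\frac14n^{-1/4}w(|x|-4M)$;
- equal atoms at $\pm M$, chosen to give $[-4M,4M]$ total mass $\frac12$;
- equal atoms at $\pm8M$, carrying the remaining mass.

Then $\nu=0$ and $\zeta=4M$ are unique, and the mass of each atom tends to $\frac14$.

Let $u=\frac12+z/(2\sqrt n)$. The estimates below are uniform for bounded $z$. We have $x=F_n^{-1}(u)=\max(-M,\min(z,M))$, so $w(x)=w(z)$. All entries of $p^\pm(u)$ tend to $\frac14$, and

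$$p_2^\pm+p_3^\pm=\frac12\pm\frac{n^{-1/4}}4\int_{x-\varepsilon_n}^{x+\varepsilon_n}w(t)\,dt=\frac12\pm\frac{w(z)+o(1)}{2\sqrt n}.$$

By (10), $p_2p_3-p_1p_4=\pm(w(z)+o(1))/(4\sqrt n)$. Lemma 6(ii) now gives

$$2nD_n^\pm(p^\pm(u))\to z^2+w(z)^2=\max(z^2,R^2).$$

For $|z|>M$, Pinsker's inequality gives $2nD_n^\pm\ge M^2-o(1)$ uniformly. Hence $nI_n(\varepsilon_n)\to R^2/2=y$.

The same estimates and (6) give $a^\pm+b^\pm=1-(w(z)+o(1))/\sqrt n$, with $a^\pm,b^\pm\to\frac12$. Given $V=u$, each $S^\pm$ therefore has mean $n/2-\sqrt n\,w(z)/2+o(\sqrt n)$ and variance asymptotic to $n/4$. Since $j_\pm=n/2+O(1)$, the central limit theorem shows that each tail has conditional probability tending to $1-\Phi(w(z))$.

The two tails are disjoint, and $2\sqrt n(V-\frac12)$ is asymptotically standard normal. So the total probability tends to

$$E\big[2(1-\Phi(w(Z_1)))\big]=P(Z_1^2+Z_2^2>R^2)=e^{-y}.\qquad\square$$

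## 5 Exponential Probability Inequality for $\mathrm{MAD}_n^{(k)}$

For even $n$, the sample median is an average of two observations and need not lie in the support of $F$. Accordingly, with $N=n-1$, let $\widetilde I_n(\varepsilon)$ be the infimum of $D(q\|p^\pm(x,u))$ over both signs, all $x$ and $0<u<1$ with $F(x-)\le u\le F(x)$, and all $q$ with

$$\left|q_1+q_2-\frac12\right|\le\frac2N,\qquad\pm\left(q_2+q_3-\frac{N+k}{2N}\right)\le\frac5N. \tag{12}$$

**Theorem 9** *Let $F$ be any distribution function, $1\le k\le n-1$ and $\varepsilon>0$.*

(i) *If $n$ is odd, then $P(|\mathrm{MAD}_n^{(k)}-\zeta|>\varepsilon)\le e^{-nI_n(\varepsilon)}$, where (4) is computed with $\ell=1$, using $m=k+1$ for the sign $+$ and $m=k$ for the sign $-$.*

(ii) *If $n\ge4$ is even, then $P(|\mathrm{MAD}_n^{(k)}-\zeta|>\varepsilon)\le\frac32e^{-(n-1)\widetilde I_n(\varepsilon)}$.*

If $F$ is strictly increasing on $\mathbb R$, then necessarily $x=F^{-1}(u)$. The constraint levels in Theorem 9 differ from those of $\mathcal Q^\pm$ by $O(k/n)$. For such $F$, Theorem 5 and its proof therefore apply to both exponents, with $k$ in place of $\ell+m$. The optimality results of Section 4 concern $\widehat\zeta_n$, and we do not claim that $3/2$ is optimal.

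**Proof of Theorem 9.** Put $s_-=\lfloor(n+k)/2\rfloor$ and $s_+=\lfloor(n+k+1)/2\rfloor$. The event in question implies $W^*_{s_+:n}>t_+$ or $W^*_{s_-:n}<t_-$. Lemma 3 imposes no relation between $j_+$ and $j_-$, so the proof of Theorem 1 gives (i).

For (ii), let $n=2r$, and put $T=U_{r+1:n}-U_{r:n}$ and $V=U_{r:n}/(1-T)$. By the Dirichlet law of uniform spacings, $T$ and $V$ are independent, $T$ has density $n(1-t)^N$, and $V\sim\mathrm{Beta}(r,N-r+1)$.

The pair $(T,V)$ determines $x=\mathrm{Med}_n$ and $u=\max\{U_{r:n},F(x-)\}$. The point $u$ lies in both $[U_{r:n},U_{r+1:n}]$ and $[F(x-),F(x)]$. Divide $(0,1)$ into four consecutive intervals whose lengths are the entries of $p=p^\pm(x,u)$. Then

$$p=(1-T)p'+Tp'',$$

where $p''$ gives the cell probabilities of the uniform law on $(U_{r:n},U_{r+1:n})$, and $p'$ gives those of the uniform law on its complement. Note that $p_1'+p_2'=V$.

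Define $S^\pm$ as before, with center $x$, omitting the two middle observations. The event implies $S^+>j_+$ or $S^->j_-$, where $j_+=n-s_+-2$ and $j_-=s_--3$. Conditionally on $T$, we are in the setting of Lemma 3, with $a^\pm$ and $b^\pm$ computed as in (6) from $p'$ and $V$.

Let $q$ correspond, as in (7), to a triple satisfying (5). Put $\delta=\min(T,2/N)$ and $\widetilde q=(1-\delta)q+\delta p''$. Then $|\widetilde q_1+\widetilde q_2-\frac12|\le3/(2N)$. Also $\widetilde q_2+\widetilde q_3\le(s_++3)/N$ for the sign $+$, and $\widetilde q_2+\widetilde q_3\ge(s_--5)/N$ for the sign $-$. Hence $\widetilde q$ satisfies (12). By the log-sum inequality,

$$\widetilde I_n(\varepsilon)\le D(\widetilde q\|p)\le H(\delta,T)+D(q\|p').$$

Lemma 3 thus bounds the conditional probability given $T$ by $e^{-N\widetilde I_n(\varepsilon)}e^{NH(\delta,T)}$. Finally, since $H(\delta,T)=0$ for $T\le2/N$,

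$$\begin{aligned}Ee^{NH(\delta,T)}&\le1+n\Big(\frac2N\Big)^2\Big(1-\frac2N\Big)^{N-2}\int_{2/N}^1\frac{(1-t)^2}{t^2}\,dt\\ &\le1+\frac{2n}N\Big(1-\frac2N\Big)^N\le1+\frac8{3e^2}<\frac32.\qquad\square\end{aligned}$$
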